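# Minimax-Optimal Caching via Cost-Aware Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cache that holds $k$ out of $N$ files with arbitrary retrieval costs. It serves adversarial batches of $R$ requests, at most $h$ of which are for the same file. Si Salem, Neglia and Ioannidis bounded the regret of online mirror descent in this model in terms of the largest cost. We determine how the optimal regret depends on the whole cost vector. For an explicit coefficient $\kappa$, we give a mirror descent policy with regret $O(h\kappa\sqrt T)$ plus a term independent of the horizon $T$. Once the first term dominates, every policy has regret $\Omega(h\kappa\sqrt T)$. The lower bound holds for $N\ge3$ and $R/h\le N/2$, and for all parameters if batches may be incomplete. All constants are absolute, and $\kappa$ can be smaller than the previous coefficient by a factor of order $k$. The same regret is attained by a cache that stores entire files and pays no update cost.

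## 1 Introduction

The cost of a cache miss depends on where the file is kept. One file may come from a neighboring server, and another from a distant origin over a paid link. A caching policy must weigh these costs against popularities that it does not know in advance.

Paschos et al. [2] cast this task as regret minimization against the best static cache. Si Salem, Neglia and Ioannidis [1] extended the model to batches of requests. Their main theorem bounds the regret of online mirror descent (OMD) with $q$-norm mirror maps, and they compare these bounds across values of the diversity ratio $R/h$. The bounds charge every file the largest cost in the catalog, and the comparison leaves open whether other policies do better.

We strengthen their theorem in three directions:

1. We give a policy whose regret bound depends on the entire cost vector (Theorem 2). Up to an absolute constant, its leading term is never larger than the bound of [1] for any $q$, and it can be polynomially smaller.
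2. We prove a matching lower bound against all policies, for each cost vector and each capacity (Theorem 3).
3. We obtain the same regret for integral caches, with zero update cost (Theorem 4).

The analysis treats the multiplier of the capacity constraint as a price for cache space. A file contributes to the regret only through the smaller of its cumulative gain and this price. The right learning rates depend on the final price, which is unknown. A restart schedule adapts to it while losing only a constant factor in the leading term.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 treats fractional caching, and Section 5 treats update costs and integral caching. Proofs are in the appendices.

## 2 Related work

For single requests, Paschos et al. [2] analyzed gradient ascent in terms of the largest cost. They also proved an asymptotic lower bound by requesting each file of the catalog with probability inversely proportional to its cost. Our lower bound starts from this distribution. Bhattacharjee et al. [3] showed that $\sqrt{kT}$ is the right order for equal costs and $N\ge2k$. Later work addressed switching costs [4] and running time [5]. We know of no matching bounds for general costs, even for single requests.

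Kwon and Perchet [6] found the minimax rates for experts with sparse gains and with sparse losses. These correspond to equal costs with $k=1$ and $k=N-1$. Multi-scale expert algorithms [7, 8, 9] allow unequal ranges, and their regret against expert $i$ is about $w_i\sqrt T$. The worst case of this guarantee is still governed by the largest range. For two files and single requests, the minimax rate is instead $\sqrt{w_1w_2T}$.

Several of our ingredients have earlier sources. Shifted entropies appear in weighted paging [10] and in work connecting it to regret [11]. Weighted entropies and corrected gradients appear in [7, 9]. Keeping the regret against one default action especially small goes back to Even-Dar et al. [12]. Section 5 combines the rounding theorem of Bansal, Buchbinder and Naor [10] with the classical device of lazy fetching [13]. What is new here is the coefficient $\kappa$, the price-based regret analysis and restart schedule that attain it, and the matching lower bound.

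## 3 System description

We use the model of [1].

**Cache and Costs.** The catalog is $[N]$ and the capacity is $1\le k<N$. The costs are known and sorted, $w_1\ge\dots\ge w_N>0$. Fractional states form the set $\mathcal X=\{x\in[0,1]^N:\sum_ix_i=k\}$, and integral states are its vertices. We write $x^0$ for the state that stores files $1,\dots,k$. An integral state *makes $j$ swaps* if it stores $j$ files outside $[k]$. It can make at most $K=\min\{k,N-k\}$ swaps.

**Requests.** In slot $t$ the policy chooses $x_t\in\mathcal X$. It then receives a batch $r_t\in\{0,\dots,h\}^N$ with $\sum_ir_{t,i}=R$ and pays $\sum_iw_ir_{t,i}(1-x_{t,i})$. The diversity ratio is $s=R/h\in[1,N]$. We say that *incomplete batches are allowed* if only $\sum_ir_{t,i}\le R$ is required. Our upper bounds hold in both cases.

**Regret.** Define the gains $g_{t,i}=w_ir_{t,i}/h$, so that
$$0\le g_{t,i}\le w_i,\qquad \sum_i g_{t,i}/w_i\le s. \tag{1}$$
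The regret of a policy $\mathcal A$ over a known horizon $T$ is
$$\mathrm{Regret}_T(\mathcal A)=h\sup_{r_1,\dots,r_T}\ \max_{u\in\mathcal X}\ \mathbb E\sum_{t=1}^T\langle g_t,u-x_t\rangle .$$
The expectation is over the randomness of the policy, and the adversary is oblivious.

**Notation.** Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. For a vector $G$, we let $\Gamma(G)$ be its $(k+1)$-th largest entry. The *movement* of a sequence $x_1=x^0,x_2,\dots,x_\tau$ is
$$M=\sum_{t=1}^{\tau}\sum_iw_i(x_{t+1,i}-x_{t,i})^+,\qquad\text{where }x_{\tau+1}:=x^0 .$$

## 4 Fractional Caching and Cost-Aware Mirror Descent

### 4.1 $q$-Norm Mirror Maps

Our starting point is the following result.

**Theorem 1** ([1, Theorem 2]). *Let $q\in(1,2]$ and $1/p+1/q=1$. With a tuned learning rate, OMD with mirror map $\frac12\|x\|_q^2$ has regret at most*
$$hw_1k\,s^{1/p}\sqrt{(p-1)\big(k^{-2/p}-N^{-2/p}\big)T}. \tag{2}$$

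The neg-entropy bound of [1] is the limit of (2) as $q\to1$. Since $1-(k/N)^{2/p}\ge\frac2p(1-k/N)$ and $(s/k)^{2/p}\ge\min\{1,s/k\}$, all these bounds are at least
$$hw_1\sqrt{K\min\{k,s\}\,T/2}. \tag{3}$$

### 4.2 The Regret Coefficient

Let $H_n=\sum_{i\le n}1/w_i$. For $k<n\le N$ define
$$\mu_n=\min\Big\{w_n,\frac{s}{H_n}\Big\},\qquad W_n=\sum_{m=1}^{\min\{k,n-k\}}\ \max_{m\le i\le n}\sqrt{w_i\log(ei/m)} .$$
Put $\bar n=\min\{N,\max\{2k,\lfloor s\rfloor\}\}$ and $L=\log(e\bar n)$. Our bounds are stated in terms of
$$\boxed{\ \kappa=\max_{k<n\le\bar n}\sqrt{\mu_n}\,W_n\ }\qquad\text{and}\qquad B=Kw_1L^2 .$$

To interpret $\kappa$, consider an adversary that gives each of the $n$ most expensive files the same mean gain per slot. By (1), this mean is at most $\mu_n$. The cumulative gain of file $i$ can then fluctuate by about $\sqrt{\mu_nw_iT}$. The best static state profits from the $\min\{k,n-k\}$ most favorable fluctuations, whose sum has order $\sqrt{\mu_nT}\,W_n$.

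### 4.3 Shifted Neg-Entropy Mirror Map

Our basic policy has parameters $\epsilon_i,\pi_i\in(0,1]$. Set
$$\beta_i=60w_i\frac{1+\epsilon_i}{\epsilon_i},\qquad c_i=\beta_i\log\Big(1+\frac1{\pi_i}\Big),\qquad \phi_i(v)=\min\big\{1,\ \pi_i(e^{v^+/\beta_i}-1)\big\}.$$
The function $\phi_i$ rises from $0$ to $1$ on $[0,c_i]$. Given cumulative gains $G$ and a price $\nu\ge0$, let
$$x_i(G,\nu)=\begin{cases}1-\phi_i\big(\nu-(1+\epsilon_i)G_i\big),& i\le k,\\ \phi_i\big(G_i-(1+\epsilon_i)\nu\big),& i>k.\end{cases}$$

> **Algorithm 1.** Start with $G=0$ and $\nu=0$. In each slot $t$:
> 1. Play $x_t=x(G,\nu)$.
> 2. Set $G\leftarrow G+g_t$.
> 3. Raise $\nu$ by the least amount that restores $\sum_ix_i(G,\nu)=k$.

Each $x_i$ is continuous, nondecreasing in $G_i$, nonincreasing in $\nu$, and zero for large $\nu$. Step 3 is therefore a well-defined one-dimensional search. The first state is $x^0$.

Algorithm 1 is the lazy form of OMD with rescaled gains. Let $\eta_i=1+\epsilon_i$ for $i\le k$ and $\eta_i=1/(1+\epsilon_i)$ for $i>k$. Let $\psi_i(z)=(z+\pi_i)\log(1+z/\pi_i)-z$. Then $x_t$ maximizes
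$$\sum_i\eta_iG_ix_i-\sum_{i\le k}\beta_i\psi_i(1-x_i)-\sum_{i>k}\eta_i\beta_i\psi_i(x_i)$$
over $\mathcal X$, and $\nu$ is the multiplier of the capacity constraint.

**Lemma 1.** *Run Algorithm 1 for $\tau$ slots. Let $G,\nu$ be the final values and $y_i=\min\{G_i,\nu\}$. For every integral state $u$, with $Q=\{i:u_i\ne x^0_i\}$,*
$$\sum_{t=1}^\tau\langle g_t,u-x_t\rangle+59M\le120Kw_1+\sum_{i\in Q}(c_i+\epsilon_iy_i)+\sum_{i=1}^N\epsilon_i\pi_iy_i. \tag{4}$$
*Moreover, $\nu\le2\Gamma(G)+\max_ic_i$.*

The proof is in Appendix A.1. The next lemma, proved in Appendix A.2, shows that $\Gamma(G)$ is small whenever many swaps are worthwhile.

**Lemma 2.** *Let $G$ be the total gain of at most $\tau$ slots. Then $\Gamma(G)\le\mu_{k+1}\tau$. If an integral maximizer of $\langle G,\cdot\rangle$ over $\mathcal X$ makes $J\ge1$ swaps, then $\Gamma(G)\le2\mu_{k+J}\tau$.*

### 4.4 Regret Analysis

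We restart Algorithm 1 as the scale of the price is revealed. For $1\le m,j\le K$ let
$$b_m=\max_{m\le i\le k}\sqrt{w_i\log(ei/m)},\qquad \omega_j=\sum_{m\le j}b_m .$$
Put $V=\kappa\sqrt T+B$ and $\theta_\ell=4^\ell(V/\omega_K)^2$.

> **Algorithm 2.**
>
> *Phases.* Slot $t$ belongs to phase $\ell$ if $\ell\ge0$ is the least integer with $\Gamma(g_1+\dots+g_{t-1})\le\theta_\ell$.
>
> *Epochs.* Cut each phase into consecutive epochs of nominal lengths $\min\{T,2^a\lceil T/L^2\rceil\}$, for $a=0,1,\dots$ An epoch stops early if the phase or the horizon ends.
>
> *Parameters.* In an epoch of phase $\ell$ with nominal length $\delta T$, let $\theta=\theta_\ell$. Let $j$ be the largest index in $[K]$ with $\omega_j\sqrt\theta\le3V$. Put
> $$d_i=\max\Big\{\sqrt{w_i},\frac{\omega_j}{j}\Big\},\qquad \alpha_i=\min\Big\{1,\frac{j}{\min\{i,\bar n\}}\Big\}.$$
> Run a fresh copy of Algorithm 1 with
> $$\pi_i=(\delta\alpha_i)^2,\qquad \epsilon_i=\delta^{-1/8}\,\frac{w_i\log(e/\alpha_i)}{d_i\sqrt\theta}.$$

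**Theorem 2.** *Algorithm 2 is well defined. There is an absolute constant $C$ such that, for all $N,k,R,h,w,T$ and every request sequence,*
$$\max_{u\in\mathcal X}\sum_{t=1}^T\langle g_t,u-x_t\rangle+59M\le C(\kappa\sqrt T+B).$$
*In particular, its regret is at most $Ch(\kappa\sqrt T+B)$.*

The proof is in Appendix A.3. The difficulty is that many values of $n$ may come close to the maximum defining $\kappa$. Paying $\kappa\sqrt T$ in each phase would lose a logarithmic factor. Our tuning makes the last sum in (4) proportional to the nominal length of the epoch. It also makes the sum over $Q$ decay geometrically, both toward earlier phases and toward shorter epochs.

### 4.5 Optimality

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose that $N\ge3$ and $s\le N/2$, or that incomplete batches are allowed. If $\kappa\sqrt T\ge B$, then every policy, deterministic or randomized, has regret at least $c\,h\kappa\sqrt T$.*

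The proof is in Appendix A.4. Under the hypotheses of Theorem 3, the minimax regret is therefore $\Theta(h\kappa\sqrt T)$.

The proof of (2) uses only $\|r_t\|_p\le hs^{1/p}$, so it also covers incomplete batches. Applying Theorem 3 with large $T$ then shows that $h\kappa\sqrt T$ is always at most a constant times (2). By (3), the same holds for $hB$ once $T\min\{k,s\}\ge KL^4$.

The following table compares the coefficients of $h\sqrt T$.

| Setting | Bound (2), best $q$ | Order of $\kappa$ |
|---|---|---|
| $w_i=1$, $k\le N/2$ | $\asymp k\sqrt{\log(1+s/k)}$ | $k\sqrt{\log(1+s/k)}$ |
| $w_i=1$, $k>N/2$ | $\gtrsim\sqrt{Ks}$ | $K\sqrt{(s/N)\log(eN/K)}$ |
| $w_i=1/i$, $k\le N/2$ | $\gtrsim k\sqrt{\min\{1,s/k\}}$ | $\sqrt{\min\{1,s/k\}}$ |

To check the last column, write $j=\min\{k,n-k\}$. Equal costs give $W_n\asymp j\sqrt{\log(en/j)}$ and $\mu_n=\min\{1,s/n\}$. The costs $1/i$ give $W_n\asymp\sqrt j$ and $\mu_n\asymp\min\{1/n,s/n^2\}$.

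In the first row, Theorem 3 shows that the best $q$-norm policy already has the optimal order. In the second, the improvement reaches $\sqrt{N/\log N}$ at $k=N-1$. In the third, it is a factor of order at least $k$ at every diversity ratio.

## 5 Update Cost and Integral Caching

In [1], evictions are free, and so are insertions of files requested in the current slot. Any other insertion of file $i$ costs $w_i'$ per unit. The *extended regret* adds these update costs to the regret. The rounding analysis of [1] bounds the expected update cost of a slot by $kN\|w'\|_\infty\|x_{t+1}-x_t\|_1$.

We remove this cost altogether. The first step is the rounding theorem of Bansal, Buchbinder and Naor [10]. Appendix B.1 includes a short proof of the form we need.

**Lemma 3.** *Any sequence $x_1=x^0,x_2,\dots$ in $\mathcal X$ can be rounded online to random $k$-sets $S_t$ such that $\Pr(i\in S_t)=x_{t,i}$ and*
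$$\mathbb E\sum_{i\in S_t\triangle S_{t+1}}w_i\le28\sum_iw_i|x_{t+1,i}-x_{t,i}| .$$

The second step is to postpone each insertion until the file is requested. The additional misses are paid for by the movement term in Theorem 2.

**Theorem 4.** *There is a randomized integral policy that inserts only files requested in the current slot and has regret at most $Ch(\kappa\sqrt T+B)$. Its extended regret satisfies the same bound for every $w'$.*

The proof is in Appendix B.2. The expected state of this policy is a deterministic fractional policy with the same regret and zero update cost. Since update costs are nonnegative, we obtain the following.

**Corollary 1.** *Under the hypotheses of Theorem 3, the minimax regret and the minimax extended regret are $\Theta(h\kappa\sqrt T)$, for both fractional and randomized integral caching.*

## 6 Conclusions

One explicit coefficient describes how the minimax regret of caching depends on the costs, the capacity and the diversity ratio. Integrality and update costs do not change its order.

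Some questions remain. We have not determined the minimax regret for $T<(B/\kappa)^2$, or for batches of exactly $R>hN/2$ requests. Our constants are large, so (2) can be numerically smaller when the two bounds have the same order. Finally, we claim no polynomial running time for the rounding in Lemma 3.

## References

1. T. Si Salem, G. Neglia, S. Ioannidis. No-regret caching via online mirror descent. arXiv:2101.12588.
2. G. Paschos, A. Destounis, L. Vigneri, G. Iosifidis. Learning to cache with no regrets. INFOCOM, 2019.
3. R. Bhattacharjee, S. Banerjee, A. Sinha. Fundamental limits on the regret of online network-caching. *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.
4. S. Mukhopadhyay, A. Sinha. Online caching with optimal switching regret. arXiv:2101.07043.
5. D. Carra, G. Neglia. An online gradient-based caching policy with logarithmic complexity and regret guarantees. Preprint, 2024.
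6. J. Kwon, V. Perchet. Gains and losses are fundamentally different in regret minimization: the sparse case. *JMLR*, 2016.
7. S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700.
8. D. Foster, S. Kale, M. Mohri, K. Sridharan. Parameter-free online learning via model selection. NeurIPS, 2017.
9. L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. COLT, 2021.
10. N. Bansal, N. Buchbinder, J. Naor. A primal-dual randomized algorithm for weighted paging. *J. ACM* 59(4), 2012.
11. N. Buchbinder, S. Chen, J. Naor, O. Shamir. Unified algorithms for online learning and competitive analysis. COLT, 2012.
12. E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
13. M. Manasse, L. McGeoch, D. Sleator. Competitive algorithms for server problems. *J. Algorithms*, 1990.
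14. W. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.

## Appendix A. Fractional Caching

### A.1 Proof of Lemma 1

Interpolate each update continuously: first $G$ moves linearly to $G+g_t$, and then $\nu$ rises. All integrals are along the resulting path.

Put $(X_i,Y_i)=(\nu,G_i)$ for $i\le k$ and $(X_i,Y_i)=(G_i,\nu)$ for $i>k$. With $v_i=X_i-(1+\epsilon_i)Y_i$, we have $z_i:=|x_i-x_i^0|=\phi_i(v_i)$. Let $U_i$ and $D_i$ be the total increase and total decrease of $z_i$. Outside integrals, symbols denote final values, so $U_i=D_i+z_i$.

Along the path followed by a return to $x^0$, the coordinate $x_i$ increases by $U_i$ in total. Hence $M\le\sum_iw_iU_i$. While $G$ moves, $x_i$ is nondecreasing, and $g_{t,i}\le w_i$. Therefore
$$\sum_t\langle g_t,x_t-x^0\rangle\ge\sum_i\int(x_i-x_i^0)\,dG_i-\sum_iw_iU_i .$$
While $\nu$ rises, $\sum_i(x_i-x_i^0)\ge0$. The inequality thus remains true with $dG_i-d\nu$ in place of $dG_i$, which gives
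$$\sum_t\langle g_t,x_t-x^0\rangle-59M\ge\sum_i\Big[\int z_i\,(dX_i-dY_i)-60w_iU_i\Big]. \tag{5}$$

Let $F_i(v)=\int_0^v\phi_i$. Then $F_i(v)\ge(v-c_i)^+$, and
$$\int z_i\,(dX_i-dY_i)=F_i(v_i)+\epsilon_i\int z_i\,dY_i .$$
Almost everywhere, $\phi_i'(v)\le\beta_i^{-1}(\phi_i(v)+\pi_i)\mathbf 1_{v>0}$. Also, $z_i$ decreases only when $Y_i$ increases. By the choice of $\beta_i$,
$$60w_iD_i\le\epsilon_i\int z_i\,dY_i+\epsilon_i\pi_i\int\mathbf 1_{v_i>0}\,dY_i .$$
The last integral is at most $Y_i$. It is also at most the total decrease of $v_i^+$. That decrease is bounded by the total increase of $v_i^+$, hence by $X_i$. So the integral is at most $y_i$.

The final state is feasible, so $\sum_{i\le k}z_i=\sum_{i>k}z_i\le K$. The right side of (5) is therefore at least
$$\sum_iF_i(v_i)-\sum_i\epsilon_i\pi_iy_i-120Kw_1 .$$

The set $Q$ has equally many elements inside and outside $[k]$. The price therefore cancels, and $\langle G,u-x^0\rangle=\sum_{i\in Q}(X_i-Y_i)$. For every $i$,
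$$X_i-Y_i-F_i(v_i)\le c_i+\epsilon_iy_i .$$
Indeed, the left side is nonpositive if $X_i\le Y_i$. Otherwise $y_i=Y_i$, and we use $F_i(v_i)\ge v_i-c_i$. Since $F_i\ge0$ for $i\notin Q$, (4) follows.

Finally, let $\nu^*=2\Gamma(G)+\max_ic_i$. Every file with $G_i\le\Gamma(G)$ has $x_i(G,\nu^*)=0$, and there are at most $k$ other files. Thus $\sum_ix_i(G',\nu^*)\le k$ for all $G'\le G$, and Step 3 never raises the price above $\nu^*$. ∎

### A.2 Proof of Lemma 2

By (1), $G_i\le w_i\tau$ and $\sum_iG_i/w_i\le s\tau$. Write $\Gamma=\Gamma(G)$.

At least $k+1$ files have $G_i\ge\Gamma$. One of them has index at least $k+1$, and their reciprocal costs sum to at least $H_{k+1}$. So $\Gamma\le w_{k+1}\tau$ and $\Gamma H_{k+1}\le s\tau$, which is the first claim.

The $k$ files of an optimal integral state also have $G_i\ge\Gamma$. If the state makes $J$ swaps, one of these files has index at least $k+J$. Their reciprocal costs sum to at least $H_{k-J}+(H_{k+J}-H_k)$. This is at least $H_{k+J}/2$, because $H_k-H_{k-J}\le H_{k+J}-H_k$. The second claim follows in the same way. ∎

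### A.3 Proof of Theorem 2

We first record some consequences of the definitions. The sequence $b_m$ is nonincreasing, and $\sqrt{w_m}\le b_m\le\sqrt{w_1L}$. Hence $\omega_j$ is increasing, $\omega_j/j$ is nonincreasing, and $\omega_j/j\ge b_j$. The sequence $\mu_n$ is nonincreasing, and $\mu_n\ge w_n\min\{1,s/n\}$. Moreover,
$$\omega_j\sqrt{\mu_{k+j}}\le\kappa\quad(j\le K),\qquad kw_i\sqrt{\log(ei/k)}\le\kappa\quad(2k<i\le\bar n). \tag{6}$$
The first inequality uses $\omega_j\le W_{k+j}$ and $k+K\le\bar n$. In the second, $i\le s$, so $\mu_i=w_i$.

Fix an integral state $u$ that is optimal for the whole horizon, and let it make $J$ swaps. Let $\ell^*$ be the phase of slot $T$.

**Step 1: the schedule.** Put $J_1=\max\{J,1\}$. We claim that
$$\omega_{J_1}\sqrt{\theta_{\ell^*}}\le3V. \tag{7}$$
For $\ell^*=0$, this follows from $\omega_{J_1}\le\omega_K$. Otherwise Lemma 2 gives $\theta_{\ell^*}<4\Gamma(\sum_{t\le T}g_t)\le8\mu_{k+J_1}T$, and (6) applies.

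By (7), the index $j$ exists in every epoch and satisfies $j\ge J$. Also $2^{\ell^*}\le3\omega_K/\omega_1\le3K$. Since $L\ge1+\log(2K)$, the number of phases is at most $1+\log_2(3K)\le L^2$.

A completed epoch has at least $T/L^2$ slots, and each phase has at most one incomplete epoch. So there are at most $2L^2$ epochs.

The first epoch of a phase has nominal length at most $T/L^2+1$. Every later one has nominal length at most twice the actual length of its predecessor. There are at most $\min\{L^2,T\}$ nonempty phases, so
$$\sum_{\text{epochs}}\delta\le4. \tag{8}$$

**Step 2: the parameters of an epoch.** Fix an epoch in phase $\ell$. We have $L^{-2}\le\delta\le1$ and
$$\sqrt\theta\,\frac{\omega_j}{j}\ge\sqrt{\theta_0}\,\frac{\omega_K}{K}=\frac VK\ge w_1L^2. \tag{9}$$
As $\log(e/\alpha_i)\le L$, this gives $\epsilon_i\le L^{-3/4}\le1$. Lemma 1 therefore applies.

Since $\omega_j/j\le\sqrt{w_1L}$, (9) also gives $\theta\ge w_1L^3$. Hence $d_i\le\sqrt{w_1L}\le\sqrt{\delta\theta}$. Using $\log(1+1/\pi_i)\le2\log(e/\alpha_i)\log(e/\delta)$, we obtain
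$$c_i\le240\,d_i\sqrt\theta\,\delta^{1/8}\log(e/\delta)\lesssim d_i\sqrt\theta\,\delta^{1/16}\le\theta\sqrt\delta. \tag{10}$$

Let $G,\nu,y_i$ be the final values for this epoch, and write $\Gamma=\Gamma(G)$. One slot increases each order statistic of the cumulative gains by at most $w_1$. So the phase rule gives $\Gamma\le\theta+w_1\le2\theta$. Lemma 1 and (10) give $\nu\lesssim\Gamma+\theta\sqrt\delta$.

Put $\vartheta_i=\min\{\theta,w_iT\}$ and $\rho_i=y_i/\vartheta_i$. Since $G_i\le\delta w_iT$,
$$\rho_i\le\max\{\nu/\theta,\delta\}\lesssim\Gamma/\theta+\sqrt\delta\lesssim1. \tag{11}$$

Next we show that $w_i\vartheta_i\log(e/\alpha_i)\le2\theta d_i^2$ for every $i$. Note that $d_i=\omega_j/j\ge b_j$ for $i\ge j$.

- If $i\le j$, then $\alpha_i=1$ and $w_i\le d_i^2$.
- If $j<i\le\min\{2k,N\}$, put $i'=\min\{i,k\}$. Then $w_i\log(ei/j)\le w_{i'}\log(2ei'/j)\le2b_j^2$.
- If $2k<i\le\bar n$, then $K=k$. Split $\log(ei/j)=\log(ek/j)+\log(i/k)$. The first part contributes at most $\theta b_j^2$. By (6) and (9), the second contributes at most $w_i^2T\log(i/k)\le(V/K)^2\le\theta d_i^2$.
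- If $i>\bar n$, the left side is at most its value at $\bar n$, and $d_i=d_{\bar n}$.

By the definition of $\epsilon_i$, it follows that
$$\epsilon_iy_i\le2\delta^{-1/8}\sqrt\theta\,d_i\rho_i. \tag{12}$$

**Step 3: the sum over the catalog.** If $N>\bar n$, then $N>2k$ and $K=k$. In that case (6) gives
$$\theta\ge\theta_0\ge\mu_{2k}T\ge w_{2k}T\min\{1,s/(2k)\}.$$
So $\vartheta_i\ge w_iT\min\{1,s/(2k)\}$ for $i>\bar n$, and (1) yields $\sum_{i>\bar n}\rho_i\le\max\{s,2k\}\le2\bar n$. If $N=\bar n$, this sum is empty.

We also have $\sum_{i\le j}d_i\le2\omega_j$. Using (11) for $i\le\bar n$,
$$\sum_id_i\alpha_i^2\rho_i\lesssim\omega_j+\frac{\omega_j}{j}\Big(\sum_{i>j}\frac{j^2}{i^2}+\frac{j^2}{\bar n}\Big)\lesssim\omega_j .$$
With (12) and $\omega_j\sqrt\theta\le3V$, this gives
$$\sum_i\epsilon_i\pi_iy_i\lesssim\delta^{15/8}\omega_j\sqrt\theta\lesssim\delta V. \tag{13}$$

**Step 4: the sum over the comparator.** Take an integral state that is optimal for this epoch, and let it make $J'$ swaps. If $J'\le J$, call this state $u'$. Otherwise put $u'=u$. In both cases $\langle G,u'\rangle\ge\langle G,u\rangle$, and $u'$ makes $m=\min\{J,J'\}\le j$ swaps. We apply Lemma 1 to $u'$.

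If $m=0$, then $Q$ is empty. Otherwise
$$\sum_{i\in Q}d_i\le2\sum_{i\le m}\sqrt{w_i}+2m\frac{\omega_j}{j}\le4\omega_m .$$
Let $\sigma=2^{\ell-\ell^*}\le1$. Since $m\le J$, (7) gives $\omega_m\sqrt\theta\le3\sigma V$. Since $m\le J'$, Lemma 2 and (6) give $\omega_m\sqrt\Gamma\le\sqrt{2\delta}\,V$. Together with $\Gamma\le2\theta$, these imply
$$\frac{\omega_m\Gamma}{\sqrt\theta}\le2\big(\omega_m\sqrt\Gamma\big)^{1/2}\big(\omega_m\sqrt\theta\big)^{1/2}\lesssim\delta^{1/4}\sqrt\sigma\,V .$$
By (10)–(12),
$$\sum_{i\in Q}(c_i+\epsilon_iy_i)\lesssim\omega_m\sqrt\theta\,\big(\delta^{1/16}+\delta^{3/8}\big)+\delta^{-1/8}\frac{\omega_m\Gamma}{\sqrt\theta}\lesssim\delta^{1/16}\sqrt\sigma\,V. \tag{14}$$

**Step 5: summation.** By (4), (13) and (14), the regret of the epoch against $u$, plus $59$ times its movement, is
$$\lesssim Kw_1+\delta V+\delta^{1/16}\,2^{(\ell-\ell^*)/2}\,V .$$
Every epoch starts at $x^0$, so the movements of the epochs add up to $M$. Over all epochs, the first term sums to at most $2B$. The second sums to at most $4V$, by (8).

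Within a phase, $\delta$ doubles until it reaches $1$, and at most one epoch has $\delta=1$. So $\sum\delta^{1/16}\lesssim1$ in each phase. The remaining sum over $\ell\le\ell^*$ is geometric, and the total is $O(V)$. ∎

### A.4 Proof of Theorem 3

Let $n$ attain the maximum defining $\kappa$. Put $\mu=\mu_n$ and $j=\min\{k,n-k\}$. Since $W_n\le K\sqrt{w_1L}$, the assumption $\kappa\sqrt T\ge B$ gives
$$\mu T\ge w_1L^3. \tag{15}$$

Let $k'=\lceil k/4\rceil$, $l=\lceil(n-k)/4\rceil$, and $\mathcal S=[k']\cup\{k+1,\dots,k+l\}$. Let $\mathcal F$ be the set of integral states that store files $k'+1,\dots,k$ together with $k'$ files of $\mathcal S$. We write $\mathrm{top}_m$ for the sum of the $m$ largest entries of a vector.

**Step 1: the requests.** Slots are independent and identically distributed. For $i\le k+l$ let $p_i=\mu/w_i$, so that $p_i\le1$ and $\sum_ip_i\le s$.

Systematic sampling [14] gives a random set $A\subseteq[k+l]$ with $\Pr(i\in A)=p_i$ and $|A|\le\lceil s\rceil\le2s$. Explicitly, place intervals of lengths $p_i$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. Let $\xi_i$ be an independent fair bit for $i\in A$, and let $\xi_i=0$ otherwise.

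To complete the batch, put $\gamma_i=w_{k+l}/w_i$ for $i\in\mathcal S$ and $\gamma_i=1$ elsewhere. Define
$$a=\frac\xi7+\lambda\gamma,\qquad\lambda=\frac{s-\|\xi\|_1/7}{\|\gamma\|_1}.$$
Since $|\mathcal S|\le(N+6)/4$, $\gamma_{k+l}=1$ and $N\ge3$, we have $\|\gamma\|_1\ge3N/4-1/2\ge7N/12$. Thus $s\le N/2$ implies $0\le\lambda\le6/7$. Consequently $a\in[0,1]^N$ and $\|a\|_1=s$. If incomplete batches are allowed, take $\lambda=0$ instead; no condition on $N$ or $s$ is then needed.

The polytopes $\{r\in[0,h]^N:\|r\|_1=R\}$ and $\{r\in[0,h]^N:\|r\|_1\le R\}$ have integer vertices. We can therefore draw a valid batch with conditional mean $ha$.

The mean gain is $\bar g_i=\frac{\mu}{14}\mathbf 1_{i\le k+l}+w_i\gamma_i\,\mathbb E\lambda$. It is constant on $\mathcal S$. It is at least that constant on $\{k'+1,\dots,k\}$, and at most that constant beyond $k+l$. So every state in $\mathcal F$ maximizes $\langle\bar g,\cdot\rangle$ over $\mathcal X$, and no policy has a larger expected gain per slot.

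Now compare the policy with the best state of $\mathcal F$ in hindsight. By Jensen's inequality, we may replace the batches by their conditional means. The term $\lambda\gamma$ and the files outside $\mathcal S$ contribute equally to all states of $\mathcal F$. Hence
$$\frac{\mathrm{Regret}_T}{h}\ge\frac17\,\mathbb E\,\mathrm{top}_{k'}\Big(w_i\sum_t(\xi_{t,i}-p_i/2)\Big)_{i\in\mathcal S}. \tag{16}$$

**Step 2: reduction to independent variables.** Let $N_i\sim\mathrm{Bin}(T,p_i)$ count the slots with $i\in A$. Read the bits of file $i$ from its own infinite sequence of independent signs, with partial sums $\Sigma_i(\cdot)$. Then
$$\sum_t(\xi_{t,i}-p_i/2)=\tfrac12(N_i-Tp_i)+\tfrac12\Sigma_i(N_i).$$

Put $m_i=\lfloor Tp_i\rfloor$. By (15), $m_i\ge\lfloor L^3\rfloor\ge4$. The variables $Z_i=w_i\Sigma_i(m_i)$, for $i\in\mathcal S$, are independent and symmetric. Let $\chi_i$ indicate that $Z_i$ is among the $k'$ largest, with ties broken by index. We evaluate the right side of (16) at this selection.

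The signs are independent of the counts, so $\mathbb E[\chi_i(N_i-Tp_i)]=0$. The selection is symmetric in the first $m_i$ signs of file $i$ and ignores the later ones. Therefore
$$\mathbb E[\chi_iw_i\Sigma_i(N_i)]=\frac{\mathbb E\min\{N_i,m_i\}}{m_i}\,\mathbb E[\chi_iZ_i].$$
Here $\mathbb E[\chi_iZ_i]\ge0$, because $\chi_i$ is nondecreasing in $Z_i$. Also
$$\mathbb E\min\{N_i,m_i\}\ge m_i-\mathbb E(Tp_i-N_i)^+\ge m_i-\tfrac12\sqrt{Tp_i}\ge m_i/2 .$$
So the right side of (16) is at least $\frac1{28}\mathbb E\,\mathrm{top}_{k'}(Z)$.

Since $\mathrm{top}_{k'}(Z)=\sum_iZ_i+\mathrm{top}_l(-Z)$, symmetry allows us to replace $k'$ by $j'=\min\{k',l\}=\lceil j/4\rceil$. It remains to prove that
$$\mathcal G:=\mathbb E\,\mathrm{top}_{j'}(Z)\gtrsim\sqrt{\mu T}\,W_n .$$

**Step 3: order statistics.** By the Paley–Zygmund inequality and symmetry, a sum of $m$ signs is at least $\sqrt m/2$ with probability at least $3/32>1/11$. For an integer $1\le d\le L$, split the $m_i$ signs into $d$ blocks of size at least $m_i/(2d)$. As $m_i\ge Tp_i/2$, we obtain
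$$\Pr\Big(Z_i\ge\tfrac14\sqrt{\mu Tw_id}\Big)\ge11^{-d}. \tag{17}$$

The $m$-th element of $\mathcal S$ is at most $4m-3$. Thus, for each $i\le n$, the first $\lceil i/4\rceil$ files of $\mathcal S$ have cost at least $w_i$.

Pair each of the first $j'$ files of $\mathcal S$ with one of the next $j'$, and keep the larger variable in each pair. Jensen's inequality gives $\mathbb E\max\{Z_i,Z_{i'}\}\ge\mathbb EZ_i^+$. So (17) with $d=1$ yields
$$\mathcal G\gtrsim\sqrt{\mu T}\sum_{i\le j}\sqrt{w_i}. \tag{18}$$

We also claim that
$$\mathcal G\gtrsim\sqrt{\mu T}\,j\sqrt{w_i\log(ei/j)}\qquad(j\le i\le n). \tag{19}$$
For $i<8j$, this follows from (18). Otherwise put $b=\lfloor i/(4j)\rfloor\ge2$ and $d=\lceil\log_{11}b\rceil$. Then $\log(ei/j)\lesssim d\le L$.

Split the first $j'b\le i/4$ files of $\mathcal S$ into $j'$ groups of size $b$. By Jensen's inequality, replacing one variable of a group by $0$ does not increase the expected maximum of the group. By (17), one of the other variables reaches $\frac14\sqrt{\mu Tw_id}$ with probability at least $1-(1-\frac1{11b})^{b-1}\ge1-e^{-1/22}$. Summing over the groups proves (19).

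**Step 4: comparison with $W_n$.** For every integer $r\ge1$,
$$\sum_{m\le r}\sqrt{\log(er/m)}\le r+\log(r^r/r!)\le2r. \tag{20}$$
We split each maximum in $W_n$ into the ranges $i\ge j$ and $i\le j$.

For $m\le j\le i$, we have $\log(ei/m)\le\log(ei/j)\log(ej/m)$. By (20), the first range contributes at most $2j\max_{j\le i\le n}\sqrt{w_i\log(ei/j)}$.

For $i\le j$, write $\sqrt{w_i}=\sum_{r=i}^j\Delta_r$ with $\Delta_r\ge0$. By (20), the second range contributes at most
$$\sum_{m\le j}\sum_{r=m}^j\Delta_r\sqrt{\log(er/m)}\le2\sum_{r\le j}r\Delta_r=2\sum_{i\le j}\sqrt{w_i}.$$
Now (18) and (19) give $\mathcal G\gtrsim\sqrt{\mu T}\,W_n=\kappa\sqrt T$. ∎

## Appendix B. Integral Caching

### B.1 Proof of Lemma 3

Class $c\ge0$ consists of the files with $2^{-c-1}w_1<w_i\le2^{-c}w_1$. Let $P_c(x)$ be the mass of $x$ in classes $0,\dots,c$, with $P_{-1}=0$. Draw $\xi$ uniformly from $[0,1)$ once, and put
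$$n_c(x)=\lfloor P_c(x)+\xi\rfloor-\lfloor P_{c-1}(x)+\xi\rfloor .$$
These counts sum to $k$. Each takes at most two consecutive values, and its mean is the mass of class $c$. We maintain the required marginals together with the property that $S_t$ has $n_c(x_t)$ files of class $c$. Both hold for $S_1=[k]$.

Fix a step and a class $c$. Let $S$ be the part of $S_t$ in this class, and let $n$ and $n'$ be the old and new counts. Let $e_c$ be the sum of $|x_{t+1,i}-x_{t,i}|$ over the class. Since $\mathbb E|\lfloor a+\xi\rfloor-\lfloor b+\xi\rfloor|=|a-b|$, we have $\mathbb E|n-n'|\le2\sum_{c'\le c}e_{c'}$.

Consider all conditional laws, given $(S,n')$, of a subset $S'$ of the class with unconditional marginals $x_{t+1,i}$. Choose one that minimizes
$$\mathbb E|S\triangle S'|+2\,\mathbb E\big||S'|-n'\big| .$$
This is a finite linear program. Changing the membership of each file with the least possible probability is feasible, and it gives $\mathbb E|S\triangle S'|=e_c$. So the minimum is at most $3e_c+2\mathbb E|n-n'|\le7\sum_{c'\le c}e_{c'}$.

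We claim that $|S'|=n'$ almost surely at the minimum. Suppose not. The two variables have equal means, so there are two outcomes of positive probability, one with $|S'|>n'$ and one with $|S'|<n'$. The values of $n'$ differ by at most one. Hence the first set is larger than the second, and it contains a file that the second lacks.

Remove this file on a part of the first outcome of small probability $\varepsilon$, and add it on a part of the second outcome of the same probability. The marginals are preserved. The first term of the objective rises by at most $2\varepsilon$ and the second falls by $4\varepsilon$, a contradiction.

Apply this update to every class. The expected weighted change is at most
$$\sum_c2^{-c}w_1\cdot7\sum_{c'\le c}e_{c'}\le14\sum_c2^{-c}w_1e_c\le28\sum_iw_i|x_{t+1,i}-x_{t,i}| .$$
∎

### B.2 Proof of Theorem 4

Simulate Algorithm 2, and round its states to sets $S_t$ by Lemma 3. The actual cache starts at $C_1=S_1$. After slot $t$, it inserts the files of $S_{t+1}\setminus C_t$ that were requested in that slot. It evicts equally many files of $C_t\setminus S_{t+1}$, which is possible because the two differences have the same size. Only requested files are inserted, so the update cost is zero.

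Fix a file $i$ and a maximal run of consecutive slots in which $i\in S_t$. After its first request in the run, the file is in the actual cache for the rest of the run. So the actual cache misses it in at most one slot of the run, at cost at most $hw_i$. A run that starts at $t=1$ has no such miss.

The expected service cost of $(C_t)$ therefore exceeds that of $(S_t)$ by at most
$$h\sum_{t<T}\mathbb E\sum_{i\in S_{t+1}\setminus S_t}w_i\le28h\sum_{t\le T}\sum_iw_i|x_{t+1,i}-x_{t,i}|=56hM .$$
The equality uses $x_{T+1}=x_1=x^0$. By linearity, $(S_t)$ has the same expected service cost as $(x_t)$. Theorem 2 completes the proof. ∎
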